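# A Short Proof for Preference Elicitation in the Single Crossing Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Misra proved that a single crossing profile of $n$ voters over $m$ candidates can be elicited in polynomial time with $O(mn+m^3\log m)$ comparison queries, even if the voters arrive one at a time and no single crossing order is known. We give a shorter proof. The algorithm is insertion sort that first tries the position most popular among the earlier preferences that agree with the voter so far. The analysis is that every wrong guess halves this set. A weighted version of the same loop needs only $O(mn+m^2)$ queries in the same model. It replaces their two algorithms for sequential access with a known order, and it is optimal up to a constant factor among deterministic algorithms when $n\ge m$. We also give brief proofs of the remaining bounds in their six settings.

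## 1 Introduction

Before the preferences of a group of agents can be aggregated, they have to be learned. With many candidates, it is natural to ask each voter only questions of the form "do you prefer $x$ to $y$?". An unrestricted preference requires $\Theta(m\log m)$ such questions, so any substantial saving must come from structure in the profile.

One classical structure is the *single crossing* property [Mir71, Rob77]: the voters can be lined up so that each pair of candidates changes its relative order at most once along the line. Dey and Misra [DM16] studied elicitation in this domain, distinguishing whether such a line is known and how the voters can be accessed. Their main theorem treats the most demanding setting, in which the line is unknown and each voter must be dealt with before the next one arrives. It says that $O(mn+m^3\log m)$ queries suffice, so a large electorate costs only $O(m)$ queries per voter. The purpose of this paper is to prove this theorem more simply. We also recover the rest of their table.

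| Ordering | Access model | Upper bound in [DM16] | Upper bound here | Lower bound in [DM16] |
|---|---|---|---|---|
| Unknown | Sequential in any order, or random | $O(mn+m^3\log m)$ | the same (Theorem 1), then $O(mn+m^2)$ (Theorem 3) | $\Omega(m\log m+mn)$ |
| Known | Sequential, any order | $O(mn+m^2\log n)$ | $O(mn+m^2)$ (Theorem 3) | $\Omega(m\log m+mn)$ |
| Known | Sequential, single crossing order | $O(mn+m^2)$ | the same (Theorem 3) | $\Omega(m\log m+mn)$ |
| Known | Random | $O(m^2\log n)$ | the same (Lemma 2) | $\Omega(m\log m+m\log n)$ |

*Table 1: Worst case query complexity of deterministic elicitation for $m,n\ge2$. The lower bounds are reproved in Theorems 2 and 4.*

### 1.1 Related Work

Conitzer [Con09] showed that single peaked profiles can be elicited with $O(mn)$ queries. For single crossing profiles with an unknown order, Dey and Misra [DM16, Theorem 5] process a voter in three stages. They search the stored preferences for a possible match, using a lemma that provides a pair of candidates splitting them evenly. They then verify the match, and they sort from scratch if verification fails. Dey [Dey16] extended this approach to weakly single crossing profiles on trees. A revised version of that paper announces an $\Omega(m^2\log n)$ lower bound for random access.

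Our tools come from sorting and online learning. Fredman [Fre76] sorts a permutation from a known set $\Gamma$ with $\log|\Gamma|+2m$ comparisons, by steering insertion sort with the members of $\Gamma$ that are still consistent. Moran and Yehudayoff [MY16] give a weighted version. Our first algorithm is a crude form of Fredman's idea, analysed like the halving algorithm [Lit88].

Our second algorithm combines weighted insertion with multiplicative weights [LW94]. Bai and Coester [BC23] also use multiplicative weights to sort with several predictions, in a randomized algorithm. The cost per voter has the form familiar from adaptive sorting [Man85], and we sum it by the packing argument used for nearest neighbour tours and greedy Steiner trees [RSL77, IW91]. No result from these papers is assumed in our proofs.

### 1.2 Contributions

Theorem 1 proves the main theorem of Dey and Misra with a single loop. We keep their observation that there are few distinct preferences, and their separate accounting of new and repeated preferences. The splitting lemma disappears, as do the separate stages for matching, verifying and sorting. The single crossing property is used only to count distinct preferences. The whole proof consists of Lemma 1 and the three short paragraphs proving Theorem 1.

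The other results are not needed for that proof. Theorem 3 gives one algorithm for all the sequential settings. Its bound $O(mn+m^2)$ appears to be new when the voters arrive in an arbitrary order. Lemma 2 and Theorem 2 follow the arguments of [DM16] and are included for completeness. Theorem 4 replaces their adversary for random access by a count.

## 2 Preliminaries

There are $n\ge2$ voters and $m\ge2$ candidates $c_1,\dots,c_m$. A *preference* is a linear order on the candidates, and a *profile* assigns a preference to each voter. We write $D$ for the number of distinct preferences in the profile and put $L=\binom m2$. The *distance* between two preferences is the number of pairs of candidates that they order differently. Logarithms have base 2.

**Single Crossing Domain.** An ordering of the voters is a *single crossing order* if each pair of candidates is reversed at most once along it. A profile is *single crossing* if it has such an order.

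**Problem Formulation.** A *query* asks one voter to compare two candidates. An elicitation algorithm must output the entire profile, and its *query complexity* is the largest number of queries it makes. All algorithms are deterministic.

**Model of Input.** Under *random access*, any voter may be queried at any time. Under *sequential access*, the voters arrive one by one, and a voter cannot be queried after the next one arrives. A sequential algorithm therefore also works under random access.

**Insertion Sort.** The *slot* of $c_k$ in a preference $P$ is
$$s_k(P)=\bigl|\{j<k : P \text{ ranks } c_j \text{ above } c_k\}\bigr|\in\{0,\dots,k-1\}.$$
Suppose we know that a voter with preference $P$ ranks $c_1,\dots,c_{k-1}$ as $y_1\succ\dots\succ y_{k-1}$. Then $s_k(P)$ tells us where to insert $c_k$, and binary search finds it with at most $\lceil\log m\rceil$ queries.

We can also *test* a slot $t$ by comparing $c_k$ with $y_t$ and $y_{t+1}$, whichever of them exist. A test uses at most two queries and reveals whether $s_k(P)$ is less than, equal to, or greater than $t$. We call it a *miss* if $s_k(P)\ne t$.

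## 3 Results

We begin with the unknown order, which has the shortest argument, and then turn to the known order.

### 3.1 Results: Unknown Single Crossing Order

We need one standard fact about the domain (compare [DM16, Lemma 3]).

**Lemma 1.** *List any set of voters of a single crossing profile in a single crossing order. The distances between consecutive voters in the list sum to at most $L$. In particular, $D\le L+1\le m^2$.*

*Proof.* Each pair of candidates contributes at most one to the sum. If we list one voter for each distinct preference, then each of the $D-1$ distances is at least one. ∎

Thus in a large electorate most voters repeat an earlier preference. We let the earlier preferences vote on where each candidate should be inserted.

> **Algorithm 1.** Let $\mathcal Q$ be the set of preferences elicited so far, without duplicates. When a voter with unknown preference $P$ arrives, set $\mathcal S\leftarrow\mathcal Q$ and do the following for $k=2,\dots,m$.
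>
> 1. Test a most frequent value of $s_k(R)$ among $R\in\mathcal S$ (any slot if $\mathcal S$ is empty).
> 2. If the test misses, find $s_k(P)$ by binary search.
> 3. Insert $c_k$, and keep in $\mathcal S$ only those $R$ with $s_k(R)=s_k(P)$.

**Theorem 1.** *Algorithm 1 runs in polynomial time and elicits any profile, from voters arriving sequentially in any order, with at most*
$$2mn+(n\log D+mD)\lceil\log m\rceil$$
*queries. For a single crossing profile this is $O(mn+m^3\log m)$, and no single crossing order needs to be known.*

*Proof.* The algorithm is an insertion sort, so its output is correct, and each step takes polynomial time. The tests cost at most $2mn$ queries in total, and each miss costs at most $\lceil\log m\rceil$ more. It remains to count the misses.

A miss at least halves $\mathcal S$, since the members that chose the tested slot are all discarded and are at least as numerous as those that chose the true slot. If $P\in\mathcal Q$, then $P$ never leaves $\mathcal S$, so this voter causes at most $\log D$ misses. Exactly $D$ voters have $P\notin\mathcal Q$, and each of them causes fewer than $m$ misses. This proves the displayed bound.

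For a single crossing profile, Lemma 1 gives $D\le m^2$. The bound is then $O(mn+n\log^2m+m^3\log m)$, and $\log^2m=O(m)$. ∎

The same bound therefore holds under random access. We show next that the term $mn$ cannot be avoided. Part (b) covers the sequential settings of Section 3.2 as well.

**Theorem 2.** *Eliciting a single crossing profile requires $\Omega(m\log m+mn)$ queries*

*(a) if no single crossing order is known, even under random access;*

*(b) under sequential access, even if the arrival order is known to be a single crossing order.*

*Proof.* There are $m!$ profiles in which all voters agree. Distinguishing them by yes/no answers takes at least $\log m!=\Omega(m\log m)$ queries.

Now run a correct algorithm on the profile in which everyone has the preference $P=(c_1\succ\dots\succ c_m)$. We claim that every voter is asked about all $m-1$ adjacent pairs, which gives $n(m-1)$ queries. Suppose voter $i$ is never asked about $\{c_j,c_{j+1}\}$, and let $P'$ be $P$ with this pair swapped.

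For (a), give voter $i$ the preference $P'$. No answer changes, and the new profile is single crossing with $i$ placed last. The algorithm errs on it.

For (b), give $P$ to the voters before $i$ and $P'$ to those after $i$. Whether $i$ has $P$ or $P'$, the profile is single crossing in the arrival order. The runs on these two profiles agree with the original run until we finish with voter $i$, and they agree with each other afterwards. The algorithm errs on one of them. ∎

### 3.2 Results: Known Single Crossing Order

For sequential access with a known order, Dey and Misra prove the bounds $O(mn+m^2)$ and $O(mn+m^2\log n)$, depending on the arrival order. We obtain both from one algorithm that does not even use the single crossing order.

The idea is to penalize a stored preference for a wrong slot instead of discarding it. A voter is then cheap whenever she is *close* to an earlier voter. Put $\varphi(x)=(1+|x|)^{-2}$, and note that $\sum_{x\in\mathbb Z}\varphi(x)=\pi^2/3-1<3$.

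> **Algorithm 2.** Elicit the first voter by binary insertion sort, and maintain $\mathcal Q$ as before. When a later voter with unknown preference $P$ arrives, set $w(R)\leftarrow1$ for all $R\in\mathcal Q$ and do the following for $k=2,\dots,m$.
>
> 1. Give each slot $t$ the score $\sum_{R\in\mathcal Q}w(R)\,\varphi(t-s_k(R))$.
> 2. Until $s_k(P)$ is found, test a median of the slots not yet excluded, that is, one with at most half of their total score on either side.
> 3. Insert $c_k$, and multiply each $w(R)$ by $\varphi(s_k(P)-s_k(R))$.

**Theorem 3.** *Algorithm 2 runs in polynomial time and elicits a single crossing profile, from voters arriving sequentially in any order, with $O(mn+m^2)$ queries. No single crossing order needs to be known.*

*Proof.* This is again an insertion sort. All weights and scores are at most $m^2$ and are integer multiples of $(m!)^{-2m}$, so exact arithmetic takes polynomial time. The first voter costs $O(m\log m)$ queries.

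Fix a later voter. Let $W_k$ be the total weight after $c_k$ is inserted, with $W_1=|\mathcal Q|\le m^2$. When we insert $c_k$, the scores sum to at most $3W_{k-1}$, and the true slot has score exactly $W_k$. Each miss at least halves the total score of the slots not yet excluded, so this insertion has at most $\log(3W_{k-1}/W_k)$ misses. Summing over $k$, the voter causes at most $m\log3+\log(m^2/W_m)$ misses.

Let $R\in\mathcal Q$ be closest to $P$, at distance $\delta$. The number $\delta_k=|s_k(P)-s_k(R)|$ is at most the number of pairs $\{c_j,c_k\}$ with $j<k$ on which $P$ and $R$ disagree. Hence $\sum_k\delta_k\le\delta$, and the inequality of arithmetic and geometric means gives
$$W_m\ge\prod_{k=1}^m(1+\delta_k)^{-2}\ge(1+\delta/m)^{-2m}.$$
The voter has $m-1$ successful tests, and every test costs at most two queries. She therefore costs at most $O(m)+4m\log(1+\delta/m)$ queries.

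Finally, let $e_1\ge\dots\ge e_{n-1}$ be the values of $\delta$ for the later voters. The first voter and the $j$ voters giving $e_1,\dots,e_j$ are pairwise at distance at least $e_j$, because in each pair the one who arrives later has $\delta\ge e_j$. Lemma 1 gives $je_j\le L\le m^2$, and so
$$\sum_{j=1}^{n-1}\log\Bigl(1+\frac{e_j}m\Bigr)\le\log\prod_{j=1}^{n-1}\frac{m+j}{j}=\log\binom{m+n-1}{n-1}\le m+n.$$
The total number of queries is at most $O(mn)+4m(m+n)=O(mn+m^2)$. ∎

By Theorem 2, this is optimal up to a constant factor when $n\ge m$, in every setting except random access with a known order. For that setting we repeat the binary search of [DM16, Lemma 1].

**Lemma 2.** *Given random access and a single crossing order, the profile can be elicited in polynomial time with $O(m^2\log n)$ queries.*

*Proof.* For each pair of candidates, query the first voter in the order, and find by binary search the last voter who agrees with her. This determines how every voter orders that pair. ∎

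The lower bound for this setting comes from counting profiles.

**Theorem 4.** *Given random access and a single crossing order, elicitation requires $\Omega(m\log m+m\log n)$ queries. If $n\ge m^3$, it requires $\Omega(m^2\log n)$ queries.*

*Proof.* For each preference $R_0$, fix a sequence $R_0,R_1,\dots,R_L$ that reverses $R_0$ by adjacent swaps, each pair being swapped once. Whenever $0=a_1\le a_2\le\dots\le a_n\le L$, the profile $(R_{a_1},\dots,R_{a_n})$ is single crossing in the given order. This produces
$$N=m!\binom{n-1+L}{L}$$
distinct profiles, so at least $\log N$ queries are needed.

We have $N\ge m!$. Since $L\ge m-1$, we also have $N\ge m!\binom{n+m-2}{m-1}\ge n^{m-1}$. These two inequalities give the first bound. For $n\ge m^3$, the second bound follows from $N\ge(n/L)^L\ge n^{L/3}$. ∎

### 3.3 Nearly Single Crossing

Algorithm 1 uses nothing about the profile except that it has few distinct preferences. The bound in Theorem 1 immediately gives the following.

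**Proposition 1.** *Fix a constant $c$. Any profile with $D\le m^c$ can be elicited in polynomial time, under sequential access in any order, with $O(mn+Dm\log m)$ queries.*

For example, $O(mn+m^3\log m)$ queries suffice for a profile that becomes single crossing after deleting at most $m^2$ unknown voters.

The proposition also covers profiles that are single crossing on a tree, where the voters are the vertices and each pair of candidates is reversed across at most one edge. At most $L$ edges then join different preferences, so $D\le L+1$, and the same holds for every subprofile. This recovers the bound $O(mn+\min\{m^2,n\}\,m\log m)$ of [Dey16] for weakly single crossing profiles on trees, without constructing a tree.

## 4 Conclusions and Future Work

The main theorem of Dey and Misra follows from insertion sort with a plurality guess and a count of distinct preferences. With weights, the same loop shows that for $n\ge m$ the deterministic query complexity is $\Theta(mn)$ in all their settings except random access with a known order. In that setting it is $\Theta(m^2\log n)$ for $n\ge m^3$.

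Our bounds do not determine the complexity for smaller electorates. In particular, it would be interesting to know how far the term $m^2$ in Theorem 3 can be reduced when $n$ is much smaller than $m$.
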